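\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{\textbf{On the Memory a Liquid Substrate Must Spend on Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An agent that tracks a changing latent from irregularly timed observations cannot be optimal if it ignores the
gaps between them. Xu proved this and left open whether a liquid network, which reads the gaps, is optimal. We
determine how much about past gaps must be \emph{remembered}. The latent is a scalar change-point process with
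continuously distributed levels, seen in Gaussian noise at Poisson times, with $N$ arrivals per change on average.
The estimator may reread every past observation value for free and pays only for what it stores about timing.
No storage is needed to come within $O(\log^2N/N)$ of the minimum mean-square error. To come within
$\epsilon\le N^{-1-a}$, for any fixed $a>0$, it is necessary and sufficient to store
$\Theta(\log N\,\log^2(1/\epsilon))$ bits. Any polynomial improvement on $1/N$ therefore costs at least of order
$\log^3N$ bits. The lower bound finds $\log(1/\epsilon)$ independent directions of the posterior at each of
$\log N$ timescales, and shows that the gaps move the posterior along all of them. A frozen recurrence matches the
bound without rereading anything. It follows that no stable liquid network of finite width is optimal, and that
one with moderate sensitivity needs width $\Omega(\log N\,\log(1/\epsilon))$.
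\end{abstract}

\section{Introduction}
\label{sec:intro}
An agent in a mesh receives noisy reports of a moving quantity at times chosen by its peers. It must compress them
into a state, using an update rule that is frozen before deployment. Xu~\cite{xu} shows that an optimal rule needs
two properties: its timescale must adapt to the input, and its update must depend on the elapsed gap. Rules with
both are called \emph{liquid}. The second property comes with a separation: an estimator that sees only the
observation values is suboptimal, whatever its size.

That separation concerns access to the gaps. It leaves open what happens once access is granted. A liquid cell
reads each gap once and then keeps only its effect on the state. For a Brownian latent this is enough, since the
Kalman filter is exact with two coordinates. For the change-point latent, the other model of~\cite{xu} and the one
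that forces adaptivity, attainment is examined there only by simulation. We ask the quantitative question:
\emph{how much must an agent remember about past gaps to come within $\epsilon$ of the optimum?}

To isolate timing, we keep the unlimited access to values that~\cite{xu} grants its gap-blind estimators, and add
$B$ bits of \emph{clock memory}. The case $B=0$ is the gap-blind class. With $N$ arrivals per change, the least
sufficient $B$ is
\begin{equation}
\label{eq:main}
B^*(N,\epsilon)=
\begin{cases}
0, & \epsilon\ge C\log^2N/N,\\[2pt]
\Theta\big(\log N\,\log^2(1/\epsilon)\big), & \epsilon\le\min\{N^{-1-a},\epsilon_0\},
\end{cases}
\end{equation}
where $a>0$ is arbitrary and the constants depend only on $a$ and the law of the levels. The main result is the
lower bound (Thm~\ref{thm:lower}), which starts to apply within a polylogarithmic factor of $\epsilon=1/N$.
It extends the separation from zero bits to every finite number of bits, at the correct rate. It also settles the
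attainment question for stable cells: no finite width suffices (Cor.~\ref{cor:width}). Section~\ref{sec:tight}
shows that neither the rate nor the exponent of the threshold can be improved. The matching recurrence stores
values and timing together within the same budget, so timing alone is as expensive as the entire filtering problem.

The tools are standard: a Wronskian, the two-constants theorem, Tweedie's formula, and Carath\'eodory reduction.
Two steps carry the lower bound. One is a rank estimate for Gaussian bumps of many widths that holds uniformly in
their centers (Lemma~\ref{lem:many}). The other recovers posterior weights of size $1/N$, to small relative error,
from outputs whose mean-square accuracy is only slightly better than $1/N$ (Lemma~\ref{lem:outputs}).

\section{Related work}
\label{sec:related}

\paragraph{Irregular sampling and liquid networks.}
Liquid time-constant networks and their closed-form variant~\cite{ltc,cfc} put elapsed time into the recurrence.
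The closest result to ours is Theorem~1 of~\cite{xu}, which shows that the gap-blind excess error is positive. It
places no restriction on a cell that reads the gaps. Gusev, Romanenkova and Zaytsev~\cite{ncde} study information
limits of continuous-time models under sparse observations. There the scarce resource is measurements, whereas here
it is memory.

\paragraph{Change-point filters.}
The exact filter keeps one hypothesis for each possible time since the last change~\cite{bocpd,fl}.
Implementations limit storage by pruning, resampling or merging hypotheses~\cite{bocpd,fl,bagel}. For the different
task of raising an alarm, a sparse grid of candidate change times is enough~\cite{moen}. We know of no earlier tight
memory bound for this scalar filter, or of any lower bound that charges only for timing.

\paragraph{Finite memory.}
Inference with finitely many states goes back to Hellman and Cover~\cite{hc}; see~\cite{fm,gg} for recent work on
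recursive memory. It is classical that exact finite-dimensional filters are exceptional~\cite{saw,cm}. Those
non-existence theorems do not say what an approximate filter costs.

\paragraph{Gaussian mixtures and streaming.}
Moment matching bounds the metric entropy of Gaussian mixtures at one scale by
$O(\log^2(1/\epsilon))$~\cite{gv}, and Ma, Wu and Yang~\cite{mwy} study the best approximation by finite mixtures.
An entropy bound for the class does not give a lower bound for a filter: one must show that its posteriors are
spread out under the data law, and that confusing them costs prediction error. Our upper bound combines moment
matching, applied repeatedly as in the recombination method of Litterer and Lyons~\cite{ll}, with the
geometrically growing buckets of Datar et al.~\cite{dgim}.

\section{Setup: the model and the clock memory}
\label{sec:model}
We use the change-point model of~\cite{xu}, with Poisson arrivals and Gaussian noise. Units are chosen so that the
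arrival rate and the noise variance equal one.

\begin{definition}[Latent and observations]
\label{def:model}
Fix $N\ge2$. The gaps $\Delta_k$ are independent exponentials of mean $1$, and $s_0\sim\pi$. Given the gaps, a
\emph{change} occurs at step $k$, independently, with probability $p_k=1-e^{-\Delta_k/N}$. At a change $s_k$ is a
fresh draw from $\pi$; otherwise $s_k=s_{k-1}$. The value $o_k$ is $s_k$ plus independent standard Gaussian noise.
The law $\pi$ has sub-Gaussian tails and a bounded density, which is at least $\kappa>0$ on some interval
$[x_0-2\beta,x_0+2\beta]$, $\beta>0$. Gaussian and uniform laws qualify.
\end{definition}

Write $O_k=o_{1:k}$ for the values and $X_k=(O_k,\Delta_{1:k})$ for the full history. Let $\mu_k$ be the law of
$s_k$ given $X_k$, and $\bar s_k$ its mean. The \emph{excess} of an estimate $\hat s_k$ computed from $X_k$ is
\[
\mathrm{ex}_k=\E(\hat s_k-s_k)^2-\E(\bar s_k-s_k)^2=\E(\hat s_k-\bar s_k)^2 .
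\]
Its \emph{long-run excess} is $\limsup_n n^{-1}\sum_{k\le n}\mathrm{ex}_k$.

\begin{definition}[Clock memory]
\label{def:clock}
An estimator has $B$ \emph{bits of clock memory} if
\[
h_k=F_k(h_{k-1},\Delta_k,O_k),\qquad \hat s_k=g_k(h_k,O_k),
\]
where $h_k$ takes at most $2^B$ values and $F_k,g_k$ are arbitrary measurable maps, which may depend on $N$ and
$\pi$. We write $B^*(N,\epsilon)$ for the least $B$ that permits long-run excess at most $\epsilon$.
\end{definition}

\paragraph{Conventions.}
Constants $c,C>0$ depend only on $\pi$ and may change from line to line. We write $\gamma$ for the standard normal
density, $|a|$ for the Euclidean norm, $\pi(f)=\int f\,d\pi$, and $\|\cdot\|$ for the total variation ($L^1$) norm
of a signed measure. We use $\E p_k=1/(N+1)$ and $\Prob(p_k<x)\le Nx$.

For a time $k$ and a horizon $H$, the \emph{future} is $Y=(\Delta_{k+t},o_{k+t})_{1\le t\le H}$. Its law when
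$s_k\sim\mu$ is denoted $P_\mu$. The map $\mu\mapsto P_\mu$ is linear and positive. Since the first step may be a
change, as measures on futures
\begin{equation}
\label{eq:minor}
dP_\mu\ \ge\ p_{k+1}\,dP_\pi .
\end{equation}

\section{The lower bound: many directions, all moved by the gaps}
\label{sec:lower}
If the current level has lasted $r$ steps, its likelihood is a Gaussian bump of width $r^{-1/2}$. The values fix
these bumps, and the gaps affect the weights with which the posterior mixes them. We show that many bumps are
quantitatively independent, that accurate outputs reveal their weights, and that the weights remain diffuse when
all values are known.

\subsection{The rank of a family of bumps}
We use the following fact twice.
\begin{itemize}
\item[(H)] If a linear map between $n$-dimensional Euclidean spaces has norm at most $U$ and determinant at least
$\eta^n$ in absolute value, then it multiplies lengths by at least $\eta^2/U$ on a subspace of dimension
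$\lceil n/2\rceil$.
\end{itemize}
Indeed, if $\sigma$ is the $\lceil n/2\rceil$-th largest singular value, then $\eta^n\le U^n(\sigma/U)^{n/2}$.

\begin{lemma}[One timescale]
\label{lem:one}
There is an absolute $C_0>0$ with the following property. Let $m\ge3$ and $v_1,\dots,v_m\in[-\frac12,\frac12]$.
Let $\psi_j$ be $e^{-(m+j)(u-v_j)^2/2}$, normalized in $L^2(\R)$. Then
$\|\sum_ja_j\psi_j\|_{L^2[1,2]}\ge e^{-C_0m}|a|$ for all $a$ in a subspace of $\R^m$ of dimension
$\lceil m/2\rceil$.
\end{lemma}

\begin{proof}
Constants in this proof are absolute. We have $\psi_j^{(n)}=Q_{n,j}\psi_j$, where $Q_{n,j}$ is a polynomial of
degree $n$ with leading coefficient $(-m-j)^n$. Thus
\[
W(u)=\det\big[Q_{n,j}(u)/n!\big]_{0\le n<m,\ 1\le j\le m}
\]
has degree at most $d=m(m-1)/2$. By Vandermonde's formula its coefficient of $u^d$ is
\[
\pm\prod_{j<j'}(j'-j)\Big/\prod_{n<m}n!=\pm1,
\]
whatever the centers $v_j$. By Chebyshev's bound for monic polynomials, $|W(u_0)|\ge4^{-d}$ at some
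$u_0\in[1,2]$. Since $\psi_j(u_0)\ge e^{-Cm}$, the matrix $[\psi_j^{(n)}(u_0)/n!]$ has determinant at least
$e^{-Cm^2}$ in absolute value.

For $|a|=1$ the entire function $f=\sum a_j\psi_j$ is bounded by $e^{Cm}$ on the complex disc $|z|\le4$. Cauchy's
estimates on the unit disc about $u_0$ therefore bound the norm of the matrix by $e^{Cm}$. By (H), for unit $a$ in
a subspace of dimension $\lceil m/2\rceil$, some Taylor coefficient of $f$ at $u_0$ has modulus at least $e^{-Cm}$.
Cauchy's estimates again give $\max_{|z|\le3}|f|\ge e^{-Cm}$.

The two-constants theorem~\cite{ransford}, applied to the disc $|z|<4$ slit along $[1,2]$, gives an absolute
$\theta\in(0,1)$ such that
\[
\max_{|z|\le3}|f|\le\Big(\max_{[1,2]}|f|\Big)^{\theta}\Big(\max_{|z|\le4}|f|\Big)^{1-\theta}.
\]
Hence $\max_{[1,2]}|f|\ge e^{-Cm}$. As $|f'|\le e^{Cm}$ on $[1,2]$, the function $|f|$ exceeds half this maximum on
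a subinterval of length $e^{-Cm}$. This gives the $L^2$ bound.
\end{proof}

Fix an integer $K\ge16(C_0+1)$ with $2K^{-1/2}\le\beta$. For $m\ge3$ and $1\le J\le m$, select the run lengths
\[
\mathcal R=\{K^i(m+j):1\le i\le J,\ 1\le j\le m\},\qquad D=|\mathcal R|=mJ .
\]
We call $i$ the \emph{scale} of $r=K^i(m+j)$. Centers $(y_r)_{r\in\mathcal R}$ are \emph{nested at $x$} if
$|y_r-x|\le\frac12K^{-i/2}$ whenever $r$ has scale $i$.

\begin{lemma}[Many timescales]
\label{lem:many}
Let the centers be nested at $x$, and let $\psi_r$ be $e^{-r(s-y_r)^2/2}$, normalized in $L^2(\R)$. Then
\[
\Big\|\sum_{r\in\mathcal R}a_r\psi_r\Big\|_{L^2[x,x+\beta]}\ge e^{-Cm}|a|
\]
for all $a$ in a subspace of dimension at least $D/4$. The constant does not depend on $J$.
\end{lemma}

\begin{proof}
The intervals $I_i=x+K^{-i/2}[1,2]$ are disjoint and lie in $[x,x+\beta]$. After rescaling,
Lemma~\ref{lem:one} gives a space $V_i$ of scale-$i$ coefficient vectors, of dimension $d=\lceil m/2\rceil$, whose
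combinations have $L^2(I_i)$ norm at least $e^{-C_0m}|a|$. Let $U_i\subset L^2(I_i)$ be the $d$-dimensional space
of these combinations. Define $A_{ii'}:V_{i'}\to U_i$ by forming the combination, restricting it to $I_i$, and
projecting orthogonally onto $U_i$. The block operator $A=(A_{ii'})$ satisfies
\[
|Aa|\le\Big\|\sum a_r\psi_r\Big\|_{L^2[x,x+\beta]}\le m|a|,\qquad \|A_{ii}^{-1}\|\le e^{C_0m}.
\]

For $i'<i$ we use $\|A_{ii'}\|\le\sqrt m$. If $r$ has scale $i'>i$, then $\psi_r^2$ is the normal density with mean
$y_r$ and variance $1/(2r)$, and $I_i$ lies at least $\frac12K^{-i/2}$ to the right of $y_r$. The Gaussian tail
bound gives $\|A_{ii'}\|\le\sqrt m\,e^{-mK^{i'-i}/8}$.

Form the block matrix $(A_{ii}^{-1}A_{ii'})$ and multiply its $(i,i')$ block by $e^{(C_0+1)m(i'-i)}$. This is a
conjugation, so it preserves the determinant. The diagonal blocks are identities. Since $K^n/8\ge2(C_0+1)n$ for
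$n\ge1$, each off-diagonal block now has norm at most $\sqrt m\,e^{-m|i-i'|}$. The off-diagonal part thus has norm
at most $2\sqrt m\sum_{n\ge1}e^{-mn}\le\frac12$. It follows that $|\det A|\ge(\frac12e^{-C_0m})^{dJ}$, and (H)
completes the proof.
\end{proof}

\subsection{What accurate outputs reveal}
A memory need not store features of the posterior that never affect an estimate. The next two lemmas show that the
features just found do affect it.

\begin{lemma}[The future tests every bump]
\label{lem:test}
For probability measures $\mu,\mu'$, any $y\in\R$, and integers $2\le2r\le n\le H$,
\[
\Big|\int e^{-r(s-y)^2/2}\,d(\mu-\mu')\Big|\le3e^{4n/N}\,\|P_\mu-P_{\mu'}\| .
\]
\end{lemma}

\begin{proof}
Let $d_l$ be the $L^1$ distance between the laws of $l$ noisy observations of one \emph{constant} level, drawn from
$\mu$ or from $\mu'$; set $d_0=0$. Condition on the future gaps. Let $\eta$ be the $L^1$ distance between the two
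conditional laws of the future, and put $q_l=\prod_{t\le l}(1-p_{k+t})$.

Decompose the law of the first $l$ values according to the first change. The values from that change onward do not
depend on the initial law, so
\[
q_ld_l\le\eta+\sum_{i<l}p_{k+i+1}\,q_id_i .
\]
By induction $q_ld_l\le\eta\prod_{t\le l}(1+p_{k+t})\le\eta/q_l$. With probability at least $\frac12$ the first $n$
gaps sum to at most $2n$, and then $q_n^2\ge e^{-4n/N}$. Averaging gives
$d_n\le2e^{4n/N}\|P_\mu-P_{\mu'}\|$.

Finally, $e^{-r(s-y)^2/2}$ is the convolution of the $\mathcal N(0,1/n)$ density with a Gaussian bump of height at
most $\sqrt2$. Apply that bump to the mean of the $n$ observations. The integral is then at most $\sqrt2\,d_n$ in
absolute value.
\end{proof}

Say that a statistic $M$ of $X_k$ is \emph{$(\delta,H)$-accurate} if $k\ge H$ and there are estimates
$\hat s_{k+t}$, each a function of $M$, $O_k$ and the first $t$ steps of the future, such that
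\[
\sum_{t=1}^H\mathrm{ex}_{k+t}\le2H\delta/N .
\]

\begin{lemma}[Equal memories have nearly equal futures]
\label{lem:outputs}
There are $c_0,C>0$ such that the following holds for $0<\delta\le(2+\log N)^{-C}$, with $\xi=\delta^{c_0}$ and
$H=\lceil\xi^{-3}\rceil$. Let $M$ be $(\delta,H)$-accurate. Let $X,X'$ be random histories, each distributed as
$X_k$, that share $O_k$ and $M$, and let $\mu,\mu'$ be their posteriors. Then there is a set $\mathcal B$ of
futures, depending on $(X,X')$, with
\[
\E\,P_\pi(\mathcal B)\le C\xi,\qquad \E\,|P_\mu-P_{\mu'}|(\mathcal B^c)\le\xi/N .
\]
\end{lemma}

\begin{proof}
We fix $c_0$ below. Taking $C$ large then makes $\xi$ smaller than any required constant and at most
$1/(4\log N)$. In particular $H\le2\xi^{-3}$ and $e^{-H\xi^2/4}\le1/N$. Choose $R=C_1\sqrt{\log(1/\xi)}$ so that a
level, a noise variable and an observation each exceed $R$ in absolute value with probability at most $\xi^{20}$.
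Let $\bar o$ be the mean of the last $H$ values in $O_k$.

Let $\Prob^*$ draw $(X,X')$ and, independently, a future $Y\sim P_\pi$. The event
$A_0=\{p_{k+1}\ge\xi/N\}$ fails with probability at most $\xi$. By \eqref{eq:minor}, for $W\ge0$,
\begin{equation}
\label{eq:transfer}
\E^*[W(X,Y);A_0]\le(N/\xi)\,\E\,W(X_k,Y),
\end{equation}
where the right side refers to the true model. The same holds with $X'$ in place of $X$.

For an initial law $\nu$, let $\eta_t^\nu$ be the law of $s_{k+t}$ given the first $t-1$ future steps and
$\Delta_{k+t}$. The predictive density of $o_{k+t}$ is $u_t^\nu=\eta_t^\nu*\gamma$. Tweedie's
formula~\cite{efron}, obtained by differentiating this convolution, says that the posterior mean after seeing
$o_{k+t}=o$ is $o+(\log u_t^\nu)'(o)$. Put $f_t=\log(u_t^\mu/u_t^{\mu'})$, so that $f_t'$ is the difference of the
two posterior means.

\emph{Tails.} In the true model, a change occurs among steps $k-H+1,\dots,k+t$ with probability at most $2H/N$, and
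given this event $s_{k+t}\sim\pi$. If none occurs, $\bar o-s_{k+t}$ is a mean of $H$ noise variables. Hence
\[
\E\,\eta_t^\mu(|s|>|\bar o|+R)\le(2H/N)\xi^{20}+2e^{-HR^2/2}\le3H\xi^{20}/N .
\]
Apply \eqref{eq:transfer}, Markov's inequality and a union bound. Outside $\Prob^*$-probability $C\xi$, this tail
mass is at most $\xi^{10}$ for all $t\le H$ and for both $\mu$ and $\mu'$. Outside a further probability $C\xi$, we
also have $|\bar o|\le R$, $|o_{k+t}|\le R$ and $\eta_t^\pi([-R,R])\ge\frac12$ for all $t$. On the remaining event,
with $I=[-3R,3R]$,
\begin{equation}
\label{eq:tails}
\int_Iu_t^\mu\ge1-2\xi^{10},\qquad\int_Iu_t^{\mu'}\ge1-2\xi^{10},\qquad
\inf_Iu_t^\pi\ge\tfrac12\gamma(4R)\ge\xi^{C_2}.
\end{equation}
Here $C_2$ depends only on $\pi$. We set $c_0=1/(C_2+26)$.

\emph{Likelihood ratio.} The histories $X$ and $X'$ lead to the same estimates on every future. Comparing both
posterior means with those estimates and using \eqref{eq:transfer},
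\[
\E^*\Big[\sum_t\int(f_t')^2u_t^\pi\,;\,A_0\Big]\le8H\delta/\xi .
\]
Outside probability $C\xi$ the sum is therefore at most $H\delta/\xi^2$. By \eqref{eq:tails} and Cauchy--Schwarz,
\[
\int_I|f_t'|\le\big(6R\,\xi^{-C_2}H\delta\,\xi^{-2}\big)^{1/2}\le\xi^{10}.
\]
The first two bounds in \eqref{eq:tails} force $|f_t|\le3\xi^{10}$ somewhere in $I$, so $|f_t|\le4\xi^{10}$
throughout $I$. Since $\log(dP_\mu/dP_{\mu'})=\sum_tf_t(o_{k+t})$, the set
\[
\mathcal B_1=\{\,|\log(dP_\mu/dP_{\mu'})|>8\xi^7\,\}
\]
satisfies $\E P_\pi(\mathcal B_1)\le C\xi$. Off $\mathcal B_1$ we have $|dP_\mu-dP_{\mu'}|\le9\xi^7dP_\mu$.

\emph{The factor $1/N$.} If $N<\xi^{-4}$, let $\mathcal B_2$ be empty. Otherwise let $\mathcal B_2$ consist of the
futures whose $H$ values have mean within $\xi$ of $\bar o$. In that case, separating the event of no change and
using the bounded density of $\pi$,
\[
P_\pi(\mathcal B_2)\le H/N+C\xi\le C\xi,\qquad
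\E P_\mu(\mathcal B_2^c)\le2H/N+2e^{-H\xi^2/4}.
\]
In both cases $\E P_\mu(\mathcal B_2^c)\le\xi^{-4}/N$. Take $\mathcal B=\mathcal B_1\cup\mathcal B_2$ and note that
$9\xi^3\le\xi$.
\end{proof}

\subsection{The gaps spread the weights}
Let $m$ exceed a large constant, and set
\[
J=\Big\lceil\frac{\min\{\log N,m\}}{\log K}\Big\rceil,\qquad L=2mK^J\le2Km\min\{N,e^m\}.
\]
Then $1\le J\le m$ and $\max\mathcal R=L$. Fix $k\ge L$ and call the steps $k-L<t\le k$ the \emph{window}. For
$r\le L$, let $y_r$ be the mean of the last $r$ values, and put
\[
\varphi_r(s)=e^{-r(s-y_r)^2/2},\qquad\nu_r=\varphi_r\pi/\pi(\varphi_r).
\]
Let $\alpha_r$ be the posterior probability that the latest change was at step $k-r+1$. Let $\alpha_\infty$ be the
posterior probability of no change in the window.

With the prior odds $w_t=e^{\Delta_t/N}-1$, Bayes' rule in the window reads
\begin{equation}
\label{eq:zakai}
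\rho_{k-L}=\mu_{k-L},\qquad
\rho_t=\gamma(o_t-\cdot)\,(\rho_{t-1}+b_t\pi),\qquad
b_t=w_tZ_{t-1},\qquad Z_t=\rho_t(\R),
\end{equation}
and $\mu_k=\rho_k/Z_k$. Let $\mathcal G$ be generated by $X_{k-L}$, $O_k$, and the $b_{k-r+1}$ with $r\le L$,
$r\notin\mathcal R$. Expanding \eqref{eq:zakai} and collecting the unselected terms gives
\begin{equation}
\label{eq:mix}
\mu_k=\alpha_*\nu_*+\sum_{r\in\mathcal R}\alpha_r\nu_r,\qquad
\alpha_*=1-\sum_{r\in\mathcal R}\alpha_r\ge\alpha_\infty,
\end{equation}
where the probability measures $\nu_*$ and $\nu_r$ are $\mathcal G$-measurable. Put
$z=(N\alpha_r)_{r\in\mathcal R}$.

\begin{lemma}[Diffuse weights]
\label{lem:spread}
There is an event $\mathcal E$, determined by $X_k$, with $\Prob(\mathcal E)\ge e^{-Cm}$ and the following
properties.
\begin{enumerate}
\item[(i)] On $\mathcal E$ the centers are nested at some $x$ with $|x-x_0|\le\beta$. Moreover
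$\pi(\varphi_r)\ge e^{-Cm}$ and $z_r\le e^{Cm}$ for all $r\in\mathcal R$.
\item[(ii)] $\Prob(\mathcal E,\ z\in S\mid\mathcal G)\le e^{CmD}\operatorname{vol}(S)$ for Borel sets $S\subset\R^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a constant $C_3$, let $\mathcal E$ require the nesting in (i) together with
\[
e^{-C_3m}\le Nw_t\le e^{C_3m}\ \text{ in the window},\qquad\alpha_\infty\ge e^{-C_3m},\qquad
\max_{r\in\mathcal R}z_r\le e^{C_3m}.
\]
With probability at least
\[
e^{-L/N}\cdot2\kappa\beta\cdot(1-2m^2e^{-m/8})\ge\kappa\beta e^{-2Km},
\]
the window contains no change, $|s_k-x_0|\le\beta$, and the centers are nested at $s_k$. For every $u>0$ we have
$\Prob(Nw_t<u)\le u$, $\Prob(Nw_t>1/u)\le u$ and $\Prob(\text{no change},\ \alpha_\infty<u)\le u$. Also
$\E z_r\le1$. The remaining conditions thus remove probability at most $(2L+D+1)e^{-C_3m}$. A large $C_3$ gives
$\Prob(\mathcal E)\ge e^{-Cm}$. Nesting places $[y_r-r^{-1/2},y_r+r^{-1/2}]$ where the density of $\pi$ is at least
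$\kappa$, so $\pi(\varphi_r)\ge\kappa r^{-1/2}$. This proves (i).

For (ii) we first bound the weights below. Let $t=k-r+1$, and let $\ell$ be the likelihood of the last $r$ values,
so $\ell=(\sup\ell)\varphi_r$. By \eqref{eq:zakai}, $\alpha_rZ_k=w_tZ_{t-1}\pi(\ell)$ and
$\alpha_\infty Z_k\le Z_{t-1}\sup\ell$. Hence on $\mathcal E$
\begin{equation}
\label{eq:zlow}
z_r\ge Nw_t\,\alpha_\infty\,\pi(\varphi_r)\ge e^{-Cm}.
\end{equation}

Condition on $X_{k-L}$. Each $\log w_t$ has density $Nw_t(1+w_t)^{-N-1}$. Given the gaps, the window values have
density $Z_k\prod_t(1+w_t)^{-1}$. For fixed values, $(\log w_t)\mapsto(\log b_t)$ is a triangular bijection of
$\R^L$ with Jacobian one. So $(\log b_t)$ and the values have joint density
\[
f=Z_k\prod_tNw_t(1+w_t)^{-N-2}.
\]
Each $Z_t$ is affine in the $b$'s with nonnegative coefficients. Moving every $\log b_t$ by at most $\eta\le1$
therefore moves each $\log Z_t$ by at most $\eta$, and each $\log w_t$ by at most $2\eta$. Starting from a point of
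$\mathcal E$, it moves $\log f$ by at most
\[
\eta+2L\eta+(N+2)(e^{2\eta}-1)\sum_tw_t\le e^{Cm}\eta .
\]
Thus $f$ stays above $1/e$ times its starting value on a cube of side $e^{-Cm}$ in the $D$ selected coordinates.
Their conditional density given $\mathcal G$ is consequently at most $e^{CmD}$ at every point of $\mathcal E$.

Given $\mathcal G$, these coordinates equal $\log(\alpha_r/\alpha_*)$ up to additive constants. Their Jacobian with
respect to $z$ is $1/(\alpha_*\prod_rz_r)$, which is at most $e^{CmD}$ on $\mathcal E$ by \eqref{eq:zlow}. This
proves (ii).
\end{proof}

\subsection{The memory bound}

\begin{theorem}[Clock memory is necessary]
\label{thm:lower}
There are $c,C>0$, depending only on $\pi$, such that for all $N\ge2$ and $0<\delta\le(2+\log N)^{-C}$,
\[
B^*(N,\delta/N)\ \ge\ c\,\min\{\log N,\ \log(1/\delta)\}\,\log^2(1/\delta).
\]
The same lower bound holds for $B$ whenever some $(\delta,H)$-accurate statistic takes at most $2^B$ values, with
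$H$ as in Lemma~\ref{lem:outputs}.
\end{theorem}

\begin{proof}
If the long-run excess is at most $\delta/N$, then $h_k$ is $(\delta,H)$-accurate for some $k\ge H$. It therefore
suffices to prove the second statement. Let $M$ be the statistic, let $\xi$ be as in Lemma~\ref{lem:outputs}, and
set $m=\lfloor c_1\log(1/\xi)\rfloor$. The small constant $c_1$ is chosen after the constants in the estimates
below, and the exponent in the hypothesis on $\delta$ is chosen last. We may thus assume that $m$ is large and
$2L\le H$.

Define the $\mathcal G$-measurable seminorm
\[
\|a\|_*=\max_{r\in\mathcal R}\Big|\sum_{r'\in\mathcal R}a_{r'}\,(\nu_{r'}-\nu_*)(\varphi_r)\Big|,\qquad a\in\R^D .
\]

\emph{Small balls are unlikely.} Work on $\mathcal E$. Suppose $\sum a_r=0$, and put
$f=\sum a_r\varphi_r/\pi(\varphi_r)$. Then $\sum a_r(\nu_r-\nu_*)=f\pi$, so
\[
\pi(f^2)=\sum_r\frac{a_r}{\pi(\varphi_r)}\,\pi(\varphi_rf)\le e^{Cm}|a|\,\|a\|_* .
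\]
On the other hand $\pi(f^2)\ge\kappa\|f\|^2_{L^2[x,x+\beta]}$. The coefficient of $\psi_r$ in $f$ is $a_r$ times a
factor of at least $r^{-1/4}\ge e^{-Cm}$. Lemma~\ref{lem:many} therefore gives $\|a\|_*\ge e^{-Cm}|a|$ on a
subspace $V$ of dimension at least $D/4-1\ge D/5$.

For any $z^0$, consider the set of $z\in[0,e^{Cm}]^D$ with $\|z-z^0\|_*\le\sqrt\xi$. Its sections parallel to $V$
have diameter at most $e^{Cm}\sqrt\xi$, and its projection onto $V^\perp$ has diameter at most $e^{Cm}$. Its volume
is thus at most $e^{CmD}\xi^{D/10}$. By Lemma~\ref{lem:spread},
\begin{equation}
\label{eq:small}
\sup_{z^0}\ \Prob\big(\mathcal E,\ \|z-z^0\|_*\le\sqrt\xi\ \big|\ \mathcal G\big)\le e^{CmD}\xi^{D/10}.
\end{equation}

\emph{Equal memories give close weights.} Draw copies $X,X'$ of $X_k$ that are conditionally independent given
$(\mathcal G,M)$. They share $O_k$, $M$, $\nu_*$ and all $\nu_r$. Let $\mathcal E_2$ be the event that both lie in
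$\mathcal E$. By Jensen's inequality, $\Prob(\mathcal E_2)\ge\Prob(\mathcal E)^2\ge e^{-Cm}$.

On $\mathcal E_2$ suppose $\alpha_*\le\alpha_*'$; the other case is symmetric. By \eqref{eq:mix},
$\mu-\mu'\le\sum_r\alpha_r\nu_r\le(e^{Cm}/N)\pi$. Hence $(P_\mu-P_{\mu'})_+\le(e^{Cm}/N)P_\pi$. This positive part
has mass $\frac12\|P_\mu-P_{\mu'}\|$, so with $\mathcal B$ from Lemma~\ref{lem:outputs},
\[
N\|P_\mu-P_{\mu'}\|\le2e^{Cm}P_\pi(\mathcal B)+2N\,|P_\mu-P_{\mu'}|(\mathcal B^c).
\]
Also $N(\mu-\mu')=\sum_r(z_r-z_r')(\nu_r-\nu_*)$. Lemma~\ref{lem:test} with $n=2L\le4KmN$ gives
$\|z-z'\|_*\le e^{Cm}N\|P_\mu-P_{\mu'}\|$. Taking expectations,
\[
\E\big[\|z-z'\|_*\,;\mathcal E_2\big]\le e^{Cm}\xi .
\]
For small $c_1$, Markov's inequality now yields
\begin{equation}
\label{eq:close}
\Prob\big(\mathcal E_2,\ \|z-z'\|_*\le\sqrt\xi\big)\ge\tfrac12\Prob(\mathcal E_2)\ge e^{-Cm}.
\end{equation}

\emph{Counting.} Given $\mathcal G$, conditional independence bounds the probability of the event in
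\eqref{eq:close} by
\[
\sum_h\ \sup_{z^0}\ \Prob\big(M=h,\ \mathcal E,\ \|z-z^0\|_*\le\sqrt\xi\ \big|\ \mathcal G\big),
\]
where $h$ ranges over the values of $M$. With \eqref{eq:small} this gives $e^{-Cm}\le2^Be^{CmD}\xi^{D/10}$. For
small $c_1$ we conclude that $B\ge\frac1{20}D\log(1/\xi)$. Substituting $D=mJ$ and $\xi=\delta^{c_0}$ proves the
theorem.
\end{proof}

\begin{remark}[The three logarithms]
At accuracy $\epsilon=N^{-1-a}$ each factor of $\log^3N$ has its own origin. There are of order $\log N$ timescales
between one arrival and one change. Each has of order $\log(1/\epsilon)$ directions that affect future estimates,
and each direction must be stored to of order $\log(1/\epsilon)$ bits.
\end{remark}

\section{The width of a liquid cell}
\label{sec:liquid}
A single real number can encode an entire history, so a bound on width requires a condition on sensitivity.

\begin{definition}[Stable cell]
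A cell of width $n$ has state $h_k=F(h_{k-1},o_k,\Delta_k)\in[-1,1]^n$ and output $g(h_k)$. It is
\emph{$\Lambda$-stable}, $\Lambda\ge1$, if any two states $h,h'$, driven by the same subsequent inputs, give outputs
that differ by at most $\Lambda\|h-h'\|_\infty$ at every later step.
\end{definition}

The substrates of~\cite{xu} are assumed to have the echo-state property. The usual sufficient condition for it is
that the update contracts the state uniformly in the input~\cite{esn}. Any such bounded cell with a Lipschitz
read-out is $\Lambda$-stable for some finite $\Lambda$. The depth and form of its gates play no role.

\begin{corollary}[No stable cell is optimal]
\label{cor:width}
For each $a>0$ there are $c_a,\epsilon_0>0$, depending only on $a$ and $\pi$, such that a $\Lambda$-stable cell
with long-run excess at most $\epsilon\le\min\{N^{-1-a},\epsilon_0\}$ has width
\[
n\ \ge\ c_a\,\frac{\log N\,\log^2(1/\epsilon)}{\log(\Lambda/\epsilon)} .
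\]
In particular $n=\Omega(\log N\log(1/\epsilon))$ when $\Lambda\le1/\epsilon$. Every stable cell of finite width has
positive long-run excess.
\end{corollary}

\begin{proof}
Put $\delta=3N\epsilon\le3\epsilon^{a/(1+a)}$. Since $\log N\le\log(1/\epsilon)$, for small $\epsilon$ this meets
the hypothesis of Thm~\ref{thm:lower}, and $\log(1/\delta)\ge c_a\log(1/\epsilon)\ge c_a\log N$. Choose $k\ge H$
such that the next $H$ steps have total excess at most $2H\epsilon$. Let $M$ be $h_k$ rounded to within
$\sqrt\epsilon/\Lambda$, which takes at most $(\Lambda/\epsilon)^n$ values. Running the cell from $M$ changes each
output by at most $\sqrt\epsilon$, so the total excess is at most $6H\epsilon$. Thus $M$ is $(\delta,H)$-accurate,
and Thm~\ref{thm:lower} gives the bound. For the last statement, fix $N$ and $\Lambda$ and let $\epsilon\to0$.
\end{proof}

\section{Verification of tightness}
\label{sec:tight}
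We give two estimators. The first matches the number of bits, and the second locates the accuracy at which bits
become necessary.

\subsection{The rate: a frozen recurrence attains it}

\begin{theorem}[A matching substrate]
\label{thm:upper}
For $N\ge2$ and $0<\epsilon\le1/N$, there is a time-invariant recurrence $h_k=F(h_{k-1},o_k,\Delta_k)$,
$\hat s_k=g(h_k)$, with at most $C\log N\log^2(1/\epsilon)$ bits of state and long-run excess at most $\epsilon$.
\end{theorem}

\begin{proof}
The recurrence restarts from $\pi$ every $n=\lceil C_4\epsilon^{-3}\rceil$ steps. Number the steps of an epoch from
$1$, and let $\tilde s_k$ be the exact posterior mean given the data of the current epoch only.

\emph{Cost of restarting.} Let $u_k$ and $\tilde u_k$ be the predictive densities of $o_{k+1}$, given
$\Delta_{k+1}$ and the data so far, with and without the earlier epochs. By the chain rule,
$\sum_{k\le n}\E\,\mathrm{KL}(u_k\|\tilde u_k)$ is at most the mutual information between the earlier data and
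$o_{1:n+1}$, given the gaps $\Delta_{1:n+1}$. Revealing the change indicators of these steps can only increase it,
as they are independent of the earlier data. Then only the values before the first change are informative. Their
expected number is at most $N$, and each contributes at most $\frac12\operatorname{Var}\pi$. So the sum is at most
$CN$.

The means of $u_k$ and $\tilde u_k$ differ by $e^{-\Delta_{k+1}/N}(\bar s_k-\tilde s_k)$. The square of this
difference is at most $\|u_k-\tilde u_k\|\int o^2(u_k+\tilde u_k)$. Now use $\E e^{-2\Delta_{k+1}/N}\ge\frac12$,
Cauchy--Schwarz, $\E o_{k+1}^4\le C$ and Pinsker's inequality. They give
\[
\frac1n\sum_{k\le n}\E(\bar s_k-\tilde s_k)^2\le C\sqrt{N/n}\le\epsilon/2
\]
for large $C_4$. It remains to come within $\epsilon/2$ of the risk of $\tilde s_k$.

\emph{The state.} Let $T=\lceil C_5\log(1/\epsilon)\rceil$, with $C_5$ large enough that $n^2\le e^T$. Let $\pi_T$
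be $\pi$ conditioned on $[-T,T]$. The state is a list of hypotheses $(r,y,\alpha)$, representing the mixture
$\sum\alpha\,\nu_{r,y}$, where $\nu_{r,y}$ is the probability measure proportional to $e^{-r(s-y)^2/2}\pi_T$. The
output is the mean of the normalized mixture. If the list becomes empty, the output is $0$ until the next restart.

At step $k$ a hypothesis has \emph{start} $k-r+1$. It carries a \emph{label}, an interval of steps containing its
start, which is initially a singleton. Put $\ell_i=2^iT$ and $\omega_i=2^{-i/2}$ for
$0\le i\le I=\lceil\log_2(2N)\rceil$. Step $k$ has three parts.
\begin{enumerate}
\item \emph{Update.} Normalize the weights, multiply them by $1-p_k$, and add $(0,0,p_k)$. At $k=1$ use just
$(0,0,1)$. Multiply each weight by $\int\gamma(o_k-s)\,d\nu_{r,y}$, replace $(r,y)$ by
$(r+1,(ry+o_k)/(r+1))$, and normalize. If $|o_k|>2T$, empty the list.
\item \emph{Compress.} For each $i\le I$ with $\ell_i\mid k$ and $k\ge2\ell_i$, take the hypotheses that start in
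$A=(k-2\ell_i,k-\ell_i]$. If $i=I$, delete them. Otherwise let $x$ be the mean of the last $\ell_i$ values, delete
those with $|y-x|>120\,\omega_i$, and label the rest $A$. Reweight them so as to preserve their total weight and
the Taylor coefficients at $x$, up to order $d=\lceil C_6T\rceil$, of their summed density relative to $\pi_T$. By
Carath\'eodory's theorem for cones, at most $d+2$ positive weights are needed.
\item \emph{Round.} Round every $y$ and $\alpha$ toward zero to a multiple of $8^{-T}$, and drop zero weights.
\end{enumerate}
The means $x$ come from one running sum per level, kept to the same precision. Accumulated rounding errors in $x$
and $y$ are at most $n8^{-T}\le\omega_I/10$.

A level-$i$ label is created every $\ell_i$ steps and is absorbed within $2\ell_i$ steps. So the list holds at most
$2T$ singletons and $2(d+2)$ hypotheses per level. Each hypothesis, each running sum and the step counter take
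$O(T)$ bits. The total is $O(T^2\log N)$.

\emph{Accounting for errors.} Consider the model with levels drawn from $\pi_T$. Let $\mathsf P$ be the joint law
of the epoch's data so far, the current level $s$, and the label assigned to the true start of the current run.
That start is $1$ if there has been no change since the restart.

Build a measure $\mathsf Q$ on the same space whose conditional law given the data is the normalized stored
mixture. At each Bayes update, apply to $\mathsf Q$ the Markov kernel of the model. At each other edit, change its
components as the list is changed. No edit increases mass, so $\mathsf Q$ is a sub-probability measure. Hence
$\|\mathsf P-\mathsf Q\|\le2\Gamma$, where $\Gamma$ is the mass of $(\mathsf P-\mathsf Q)_+$.

Updating and relabeling apply one kernel to both measures and cannot increase $\Gamma$. An edit that retains at
least a fraction $1-\theta$ of $\mathsf Q$ everywhere on a set $G$ increases $\Gamma$ by at most
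$\theta+\mathsf P(G^c)$. Let $G$ be the set on which $|o_k|\le2T$ and, for every interval $S$ of steps in
$[\max(\text{label}),k]$, the mean value over $S$ is within $2\sqrt{T/|S|}$ of $s$. Under $\mathsf P$ the level is
constant on these steps, so $\mathsf P(G^c)\le Cn^2e^{-2T}\le Ce^{-T}$. We check that every edit costs at most
$Ce^{-T}$.

\emph{Deletions.} Emptying the list removes nothing on $G$. Deleting a level-$I$ block costs at most the
probability of no change in $\ell_I$ steps, which is $(1+1/N)^{-\ell_I}\le e^{-T}$.

The other deletions also remove nothing on $G$. At level $0$, both $y$ and $x$ are within $2$ of $s$, up to
rounding. At level $i\ge1$, a hypothesis passed the level-$(i-1)$ test either $\ell_{i-1}$ or $2\ell_{i-1}$ steps
earlier. At that time it had $r\le2\ell_{i-1}$ and, on $G$, $|y-s|\le122\,\omega_{i-1}$. Its present $y$ gives the
old one weight at most $\frac23$, and gives the remaining weight to a mean within $2\omega_{i-1}$ of $s$. Thus, up
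to rounding,
\[
|y-x|\le82\,\omega_{i-1}+2\omega_i<118\,\omega_i,
\]
and it passes again.

\emph{Reweighting and rounding.} On $G$ the label $A$ implies $|s-x|\le3\omega_i$. In the variable
$u=(s-x)/\omega_i$, each retained density is a positive multiple of $e^{-bT(u-v)^2/2}$, with $1\le b\le2$ and
$|v|\le120$. This function is at least $e^{-CT}$ on $[-3,3]$, and has modulus at most $e^{CT}$ on the complex disc
$|u|\le6$. For large $C_6$, Cauchy's estimates show that its Taylor polynomial of degree $d$ has relative error at
most $e^{-T}$ on $[-3,3]$. The old and new sums have nonnegative weights and the same Taylor polynomial. So the new
sum is at least $1-2e^{-T}$ times the old one there.

Rounding $y$ multiplies the density of $\nu_{r,y}$ by at least $\exp(-2nT8^{-T})\ge1-e^{-T}$. Rounding the weights
removes mass at most $n8^{-T}\le e^{-T}$.

\emph{Risk.} An epoch has $O(nT)$ edits, so $\Gamma\le CTe^{-T/2}$. Replacing $\pi_T$ by $\pi$ changes $\mathsf P$
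by at most $Cne^{-cT^2}$. Under $\mathsf Q$ the output is the conditional mean of $s$, so it does at least as well
as $\tilde s_k$ clipped to $[-T,T]$. Once the level is also clipped, both losses are at most $4T^2$. Clipping both
arguments does not increase the loss of $\tilde s_k$. Transferring the comparison to the true model gives
\[
\E(\hat s_k-s_k)^2\le\E(\tilde s_k-s_k)^2+CT^3e^{-T/2}+4\,\E[s_k^2;|s_k|>T].
\]
The last two terms total at most $\epsilon/2$ for large $C_5$.
\end{proof}

If $\epsilon\le N^{-1-a}$, then $\delta=N\epsilon$ satisfies
$\log(1/\delta)\ge\frac a{1+a}\log(1/\epsilon)\ge a\log N$, and for small $\epsilon$ it meets the hypothesis of
Thm~\ref{thm:lower}. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore prove the second line of
\eqref{eq:main}.

\subsection{The threshold: above it no clock is needed}

\begin{proposition}
\label{prop:blind}
Some gap-blind estimator has long-run excess at most $C\log^2N/N$.
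\end{proposition}

\begin{proof}
We intersect confidence intervals, following Goldenshluger and Nemirovski~\cite{gn}. For $k\ge N$ and $r\le N$, let
$I_r$ be the closed interval of radius $3\sqrt{(\log N)/r}$ about the mean of the last $r$ values. Output the
midpoint of the last nonempty set in the sequence $I_1,\ I_1\cap I_2,\ \dots$

Let $R$ be the current run length, capped at $\lfloor N\rfloor$. Outside probability $2N^{-7/2}$, the level $s_k$
lies in $I_1,\dots,I_R$. The output then lies in $I_R$ and has squared error at most $36(\log N)/R$. Since
$\Prob(R=r)\le1/N$ below the cap, $\E(1/R)\le C\log N/N$. The output always lies in $I_1$, so by Cauchy--Schwarz the
exceptional event contributes at most $CN^{-7/4}\log N$. This bounds the risk, and hence the excess.
\end{proof}

This is the first line of \eqref{eq:main}. Together with Thm~\ref{thm:lower} it also gives the size of the
separation of~\cite{xu} in this model: the best gap-blind long-run excess is $1/N$ up to polylogarithmic factors.

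\section{Limitations and future directions}
\label{sec:open}

\paragraph{Assumptions.}
The levels must have a density. With finitely many levels the exact filter is finite-dimensional. The noise is
Gaussian, and the Poisson arrivals supply the randomness in Lemma~\ref{lem:spread}. Some irregularity is essential,
because under regular sampling there is no timing to remember.

\paragraph{What is not claimed.}
Both bounds count the memory carried between arrivals and ignore the cost of one update. The constants are not
optimized. The recurrence of Thm~\ref{thm:upper} is frozen, adaptive and gap-aware, but it is discontinuous. It
shows that $O(\log N\log(1/\epsilon))$ registers of $O(\log(1/\epsilon))$ bits suffice. It does not show that a
stable cell, or a network of the particular form in~\cite{cfc}, attains that width.

\paragraph{Future directions.}
When $1/\delta$ lies between a large power of $\log N$ and $N^{o(1)}$, Thm~\ref{thm:lower} gives
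$B^*(N,\delta/N)=\Omega(\log^3(1/\delta))$, and we have no matching estimator. The corresponding rate for
vector-valued levels is also not determined here.

\section{Conclusion}
Reading the elapsed gap does not by itself make a substrate optimal for a change-point latent. The gaps alter the
posterior at every timescale between one arrival and one change, and those alterations affect later estimates. They
can be forgotten at an excess error of about $1/N$. At any polynomially finer accuracy $\epsilon$ they require
$\Theta(\log N\log^2(1/\epsilon))$ bits, even from an agent that remembers every value it has seen.

\end{document}
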